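\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hX}{\widehat{\mathcal{X}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\rr}{\mathrm{r}}
\newcommand{\rc}{\mathrm{c}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\bcirc}{bcirc}
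\DeclareMathOperator{\unfold}{unfold}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator*{\argmin}{argmin}

\title{A short convergence proof for the randomized regularized extended Kaczmarz algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du and Sun showed that their randomized regularized extended Kaczmarz algorithm for tensor recovery converges linearly in expectation. We give a short proof of their theorem, with the same constants and the same range of stepsizes. A single one-step estimate serves both sequences of the algorithm, and no auxiliary iterate is needed. The key observation is that the usual upper bound for a perturbed Kaczmarz step is a {\it nonnegative} quadratic function of the perturbation. The proof also yields a stronger bound with no free parameter, which is attained on a least squares example.
\end{abstract}

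\section{Introduction}

A basic task in tensor recovery is to reconstruct a structured tensor $\cX$ from measurements $\cA*\cX=\cB$, where $\cA\in\RR^{N_1\times N_2\times N_3}$, $\cB\in\RR^{N_1\times K\times N_3}$, and $*$ is the t-product \cite{KM}. Chen and Qin \cite{CQ} developed regularized Kaczmarz algorithms for {\it consistent} measurements. For {\it inconsistent} ones, Du and Sun \cite{DS} studied the model
\begin{equation}\label{mp}
\hX=\argmin_{\cX\in\RR^{N_2\times K\times N_3}}f(\cX),\quad\mbox{s.t.}\quad \cA^\top*\cA*\cX=\cA^\top*\cB,
\end{equation}
with $f$ strongly convex, and introduced the randomized regularized extended Kaczmarz (RREK) algorithm to solve it. Their main result \cite[Theorem 3.2]{DS} is an explicit bound on the expected Bregman distance from the iterates to $\hX$.

The extended algorithm of Zouzias and Freris \cite{ZF} couples two randomized Kaczmarz iterations \cite{SV}, so that the error of the first perturbs the right-hand side of the second. A common way to analyze this coupling is to introduce the iterate that an unperturbed step would have produced, and then to compare it with the true iterate; see, e.g., \cite{Du19,DSS,Du22}. The proof in \cite{DS} is of this kind. It needs four estimates: one for the first iteration, one for the auxiliary iterate, one for its distance to the true iterate, and one that transfers the Bregman distance from the auxiliary iterate to the true one. The argument closest to ours is that of Sch\"opfer, Lorenz, Tondji, and Winkler \cite[Theorem 4.2]{SLTW}, who expand the perturbed step directly. They do so for one particular stepsize, at which the mixed term between the residual and the perturbation cancels. Relaxed and adaptive block variants of their method are studied in \cite{DXYY1,DXYY2}.

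In this paper, we start from the direct expansion of \cite{SLTW} and remove the mixed term, for every admissible stepsize, without estimating it. The expansion bounds an expected Bregman distance by a quadratic function $Q(\cE)$ of the perturbation $\cE$. It is valid for all $\cE$, so $Q$ is nonnegative everywhere, and hence
$$Q(\cE)\le Q(\cE)+\eps\,Q(-\cE/\eps),\qquad \eps>0.$$
The mixed terms on the right cancel, and what is left gives exactly the recurrence of Du and Sun. This one estimate replaces all four of those listed above. Beyond it, the proof of the theorem draws only on textbook linear algebra and convex analysis.

Section 2 collects these facts and recalls the algorithm. Section 3 contains the proof and the parameter-free bound. Section 4 treats tensor least squares, where this bound is attained, and sparse tensor recovery. Section 5 concludes.

\section{Preliminaries}

\subsection{Basic notation}
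We mostly keep the notation of \cite{DS}. Tensors are written in calligraphic letters, and $[m]:=\{1,\ldots,m\}$. The horizontal, lateral, and frontal slices of $\cA$ are $\cA_{i,:,:}$, $\cA_{:,j,:}$, and $\cA_{:,:,l}$. A single subscript always means a horizontal slice: $\cA_i:=\cA_{i,:,:}$. The entrywise inner product is $\la\cdot,\cdot\ra$, and $\|\cdot\|_\rF$ is its norm. We assume throughout that $\cA\ne0$.

\subsection{Tensor basics}
Let $\unfold(\cX)$ be the matrix obtained by stacking the frontal slices of $\cX$ vertically. Let $\bcirc(\cA)$ be the block circulant matrix with first block column $\unfold(\cA)$.

\begin{definition}[t-product, transpose, and pseudoinverse]
The tensors $\cA*\cX$, $\cA^\top$, and $\cA^\dag$ are determined by $\unfold(\cA*\cX)=\bcirc(\cA)\unfold(\cX)$, $\bcirc(\cA^\top)=\bcirc(\cA)^\top$, and $\bcirc(\cA^\dag)=\bcirc(\cA)^\dag$.
\end{definition}

Write $\|\cA\|_2$ and $\sigma$ for the largest and the smallest nonzero singular values of $\bcirc(\cA)$, and $\ran_K(\cA)$ for the range of the map $\cX\mapsto\cA*\cX$ on $\RR^{N_2\times K\times N_3}$. After unfolding, the following are familiar statements about matrices:
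\begin{gather}
(\cA*\cX)_i=\cA_i*\cX,\qquad (\cA^\top)_j=(\cA_{:,j,:})^\top,\label{slice}\\
\la\cA*\cX,\cW\ra=\la\cX,\cA^\top*\cW\ra,\qquad \|\cA^\top*\cW\|_\rF\le\|\cA\|_2\|\cW\|_\rF,\label{adj}\\
\|\cA^\top*\cW\|_\rF\ge\sigma\|\cW\|_\rF\quad\mbox{for all }\cW\in\ran_K(\cA).\label{low}
\end{gather}
Likewise, $\ran_K((\cA_i)^\top)\subseteq\ran_K(\cA^\top)=\ran_K(\cA^\top*\cA)$, and the constraint in (\ref{mp}) is equivalent to $\cA*\cX=\cA*\cA^\dag*\cB$.

\subsection{Convex optimization basics}
Let $f$ be real-valued and $\gamma$-strongly convex, that is, $\gamma>0$ and $f-\frac{\gamma}{2}\|\cdot\|_\rF^2$ is convex. Its conjugate $f^*(\cY):=\sup_\cX\{\la\cY,\cX\ra-f(\cX)\}$ is convex and has a $(1/\gamma)$-Lipschitz gradient. Moreover, the conditions $\cY\in\partial f(\cX)$, $\cX=\nabla f^*(\cY)$, and $f(\cX)+f^*(\cY)=\la\cY,\cX\ra$ are equivalent; see \cite[Chapters 4 and 5]{Beck}.

\begin{definition}[Bregman distance]
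For $\cY\in\partial f(\cX)$ and any tensor $\hX$, set $D_{f,\cY}(\cX,\hX):=f(\hX)-f(\cX)-\la\cY,\hX-\cX\ra$.
\end{definition}

With $\hX$ fixed and $\cX=\nabla f^*(\cY)$, this distance is a function of $\cY$ alone:
\begin{equation}\label{phi}
\varphi(\cY):=D_{f,\cY}(\cX,\hX)=f^*(\cY)-\la\cY,\hX\ra+f(\hX)\ge0.
\end{equation}
Its gradient $\cX-\hX$ is $(1/\gamma)$-Lipschitz in $\cY$, so for every $\cV$,
\begin{equation}\label{descent}
\varphi(\cY-\cV)\le\varphi(\cY)-\la\cX-\hX,\cV\ra+\frac{1}{2\gamma}\|\cV\|_\rF^2.
\end{equation}

The theorem of Du and Sun is stated in terms of a constant $\nu>0$ such that
\begin{equation}\label{nu}
\nu\,\varphi(\cY)\le\|\cA*(\nabla f^*(\cY)-\hX)\|_\rF^2\quad\mbox{for all }\cY\in\ran_K(\cA^\top).
\end{equation}
Their hypothesis of strong admissibility serves only to provide such a constant. For completeness we include the known argument \cite{Sch,CQ,DS}, with a feasibility check in place of strong duality.

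\begin{definition}[strong admissibility \cite{DS}]
Put $g(\cW):=f^*(\cA^\top*\cA*\cW)-\la\cW,\cA^\top*\cB\ra$. We call $f$ strongly admissible if $g$ attains its minimum and there is $\mu>0$ such that $\la\nabla g(\cW),\cW-\cW'\ra\ge\mu\|\cW-\cW'\|_\rF^2$ for all $\cW$, where $\cW'$ is the minimizer of $g$ nearest to $\cW$.
\end{definition}

\begin{lemma}\label{lemnu}
If $f$ is strongly admissible and $\hX$ solves (\ref{mp}), then (\ref{nu}) holds with $\nu=\mu/\|\cA\|_2^2$.
\end{lemma}

\begin{proof}
Write $\cY=\cA^\top*\cA*\cW$, so that $\varphi(\cY)=g(\cW)+f(\hX)$. Let $\cY'=\cA^\top*\cA*\cW'$ and $\cX'=\nabla f^*(\cY')$. The equation $\nabla g(\cW')=0$ says that $\cX'$ is feasible for (\ref{mp}). Thus $\la\cY',\hX-\cX'\ra=0$ and $\varphi(\cY')=f(\hX)-f(\cX')\le0$. Admissibility and the Cauchy--Schwarz inequality give $\mu\|\cW-\cW'\|_\rF\le\|\nabla g(\cW)\|_\rF$. Since $g$ is convex,
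$$\varphi(\cY)\le g(\cW)-g(\cW')\le\la\nabla g(\cW),\cW-\cW'\ra\le\frac1\mu\|\nabla g(\cW)\|_\rF^2.$$
Now use $\nabla g(\cW)=\cA^\top*\cA*(\nabla f^*(\cY)-\hX)$ and (\ref{adj}).
\end{proof}

\subsection{The RREK algorithm}
Algorithm 1 is \cite[Algorithm 2]{DS} without its stopping rule, which plays no part in the analysis. All indices are drawn independently.

\begin{center}
\begin{tabular}{l}
\toprule
{\bf Algorithm 1:} The RREK algorithm of Du and Sun\\
\midrule
{\bf Initialize}: $\cZ^{(0)}=\cB$, $\cY^{(0)}\in\ran_K(\cA^\top)$, $\cX^{(0)}=\nabla f^*(\cY^{(0)})$\\[2pt]
{\bf for} $k=1,2,\ldots$ {\bf do}\\[2pt]
\qquad Draw $j\in[N_2]$ with probability $\|\cA_{:,j,:}\|_\rF^2/\|\cA\|_\rF^2$\\[2pt]
\qquad $\cZ^{(k)}=\cZ^{(k-1)}-\alpha_\rc\,\cA_{:,j,:}*(\cA_{:,j,:})^\top*\cZ^{(k-1)}/\|\cA_{:,j,:}\|_\rF^2$\\[2pt]
\qquad Draw $i\in[N_1]$ with probability $\|\cA_i\|_\rF^2/\|\cA\|_\rF^2$\\[2pt]
\qquad $\cY^{(k)}=\cY^{(k-1)}-\alpha_\rr\,(\cA_i)^\top*(\cA_i*\cX^{(k-1)}-\cB_i+\cZ^{(k)}_i)/\|\cA_i\|_\rF^2$\\[2pt]
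\qquad $\cX^{(k)}=\nabla f^*(\cY^{(k)})$\\[2pt]
{\bf end}\\
\bottomrule
\end{tabular}
\end{center}

\section{Convergence of the RREK algorithm}

The admissible stepsizes are governed by the numbers
$$\lambda(\cA):=\max_{i:\,\cA_i\ne0}\frac{\|\cA_i\|_2^2}{\|\cA_i\|_\rF^2},\qquad\lambda_\rr:=\lambda(\cA),\qquad\lambda_\rc:=\lambda(\cA^\top).$$
We begin with one Kaczmarz step whose residual is perturbed by an arbitrary tensor $\cE$. In this lemma $\hX$ need not solve (\ref{mp}).

\begin{lemma}\label{step}
Let $f$ be $\gamma$-strongly convex, let $\hX$ and $\nu>0$ satisfy (\ref{nu}), and let $0<\alpha<2\gamma/\lambda(\cA)$. Put
$$a=\frac{\alpha}{\|\cA\|_\rF^2},\qquad b=\frac{\alpha^2\lambda(\cA)}{2\gamma\|\cA\|_\rF^2},\qquad\rho=1-(a-b)\nu.$$
Fix $\cY\in\ran_K(\cA^\top)$ and $\cE\in\RR^{N_1\times K\times N_3}$, draw $i$ with probability $\|\cA_i\|_\rF^2/\|\cA\|_\rF^2$, and set
$$\cR=\cA*(\nabla f^*(\cY)-\hX),\qquad\cY^+=\cY-\alpha\,\frac{(\cA_i)^\top*(\cR_i+\cE_i)}{\|\cA_i\|_\rF^2}\in\ran_K(\cA^\top).$$
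Then $0\le\rho<1$ and, for every $\eps>0$,
\begin{equation}\label{onestep}
\EE[\varphi(\cY^+)]\le(1+\eps)\rho\,\varphi(\cY)+(1+1/\eps)\,b\,\|\cE\|_\rF^2.
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{descent}), (\ref{slice}), and (\ref{adj}),
$$\varphi(\cY^+)\le\varphi(\cY)-\frac{\alpha}{\|\cA_i\|_\rF^2}\la\cR_i,\cR_i+\cE_i\ra+\frac{\alpha^2\lambda(\cA)}{2\gamma\|\cA_i\|_\rF^2}\|\cR_i+\cE_i\|_\rF^2.$$
Averaging over $i$ (note that $\cR_i=0$ whenever $\cA_i=0$), we get
\begin{equation}\label{Q}
0\le\EE[\varphi(\cY^+)]\le Q(\cE):=\varphi(\cY)-a\la\cR,\cR+\cE\ra+b\|\cR+\cE\|_\rF^2.
\end{equation}
Since $\cE$ was arbitrary, $Q$ is nonnegative everywhere. Therefore
\begin{equation}\label{key}
Q(\cE)\le Q(\cE)+\eps\,Q(-\cE/\eps)=(1+\eps)Q(0)+(1+1/\eps)\,b\,\|\cE\|_\rF^2,
\end{equation}
because the terms linear in $\cE$ cancel. The condition on $\alpha$ means that $a>b$, so $\rho<1$ and
$$0\le Q(0)=\varphi(\cY)-(a-b)\|\cR\|_\rF^2\stackrel{(\ref{nu})}{\le}\rho\,\varphi(\cY).$$
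This proves (\ref{onestep}). It also gives $\rho\ge0$, as $\varphi$ is positive somewhere on $\ran_K(\cA^\top)$: for $\cV\ne0$ in that space, $\varphi(t\cV)\ge t\|\cV\|_\rF^2+f(\hX)-f(\hX+\cV)>0$ for large $t$, by the definition of $f^*$.
\end{proof}

Applying the lemma once to each sequence of the algorithm proves the main theorem.

\begin{theorem}[{\cite[Theorem 3.2]{DS}}]\label{main}
Let $f$ be $\gamma$-strongly convex, let $\hX$ solve (\ref{mp}), and let $\nu>0$ satisfy (\ref{nu}); by Lemma \ref{lemnu}, such a $\nu$ exists if $f$ is strongly admissible. For $0<\alpha_\rc<2/\lambda_\rc$ and $0<\alpha_\rr<2\gamma/\lambda_\rr$, put
$$\rho_\rc=1-\frac{(2\alpha_\rc-\alpha_\rc^2\lambda_\rc)\sigma^2}{\|\cA\|_\rF^2},\qquad\rho_\rr=1-\frac{(2\gamma\alpha_\rr-\alpha_\rr^2\lambda_\rr)\nu}{2\gamma\|\cA\|_\rF^2}.$$
Then, for all $\delta>0$ and $k\ge1$, the iterates of Algorithm 1 obey
\begin{align*}
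\EE\big[D_{f,\cY^{(k)}}(\cX^{(k)},\hX)\big]&\le\frac{\delta+\gamma}{2\delta\gamma}\frac{\alpha_\rr^2\lambda_\rr}{\|\cA\|_\rF^2}\|\cA*\cA^\dag*\cB\|_\rF^2\sum_{i=0}^{k-1}\rho_\rc^{k-i}\Big(1+\frac\delta\gamma\Big)^i\rho_\rr^i\\
&\quad+\Big(1+\frac\delta\gamma\Big)^k\rho_\rr^k\,D_{f,\cY^{(0)}}(\cX^{(0)},\hX).
\end{align*}
\end{theorem}

\begin{proof}
Let $\cE^{(k)}:=\cZ^{(k)}-(\cB-\cA*\hX)$. Since $\cA^\top*(\cB-\cA*\hX)=0$, the sequence $\cE^{(k)}$ follows the same update rule as $\cZ^{(k)}$, starting from $\cE^{(0)}=\cA*\cA^\dag*\cB\in\ran_K(\cA)$. By (\ref{slice}), this rule is the step of Lemma \ref{step} with zero perturbation and with $(\cA^\top,\frac12\|\cdot\|_\rF^2,0,\alpha_\rc)$ in place of $(\cA,f,\hX,\alpha)$. For these data $\gamma=1$, $\varphi=\frac12\|\cdot\|_\rF^2$, and (\ref{nu}) holds with the constant $2\sigma^2$ by (\ref{low}), so $\rho=\rho_\rc$. Letting $\eps\to0$ in (\ref{onestep}) and iterating, we obtain
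\begin{equation}\label{col}
\EE\big[\|\cE^{(k)}\|_\rF^2\big]\le\rho_\rc^k\,\|\cA*\cA^\dag*\cB\|_\rF^2.
\end{equation}

Now return to the original data and condition on all draws before the $k$th draw of $i$. Because
$$\cA*\cX^{(k-1)}-\cB+\cZ^{(k)}=\cA*(\cX^{(k-1)}-\hX)+\cE^{(k)},$$
the passage from $\cY^{(k-1)}\in\ran_K(\cA^\top)$ to $\cY^{(k)}$ is the step of Lemma \ref{step} with $\cE=\cE^{(k)}$, $\alpha=\alpha_\rr$, and $\rho=\rho_\rr$. Write
$$d_k:=\EE\big[D_{f,\cY^{(k)}}(\cX^{(k)},\hX)\big],\qquad C:=\frac{\alpha_\rr^2\lambda_\rr}{2\gamma\|\cA\|_\rF^2}\|\cA*\cA^\dag*\cB\|_\rF^2.$$
Taking the full expectation in (\ref{onestep}) and using (\ref{col}), we find
\begin{equation}\label{rec}
d_k\le(1+\eps)\rho_\rr\,d_{k-1}+(1+1/\eps)\,C\rho_\rc^k\qquad\mbox{for all }\eps>0.
\end{equation}
The theorem follows by induction on $k$, with $\eps=\delta/\gamma$.
\end{proof}

\begin{remark}
The part of $Q$ that is linear in $\cE$ is $(2b-a)\la\cR,\cE\ra$. Its coefficient vanishes only for $\alpha=\gamma/\lambda(\cA)$, which corresponds to the cancellation used in \cite{SLTW}. Inequality (\ref{key}) covers all the other stepsizes as well. As algebra, it is a form of the classical argument that derives the Cauchy--Schwarz inequality from the nonnegativity of a quadratic. The interpretation of $\cZ^{(k)}$ as a Kaczmarz sequence for $\cA^\top*\cZ=0$ is also well known \cite{Du19,DS,SLTW}, and (\ref{col}) is \cite[Theorem 3.1]{DS}.
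\end{remark}

Nothing forces us to use the same $\eps$ at every step. Choosing it optimally gives a bound of the type known for inexact sketch-and-project methods \cite{LR}.

\begin{corollary}\label{sharp}
Under the hypotheses of Theorem \ref{main}, and with $d_k$ and $C$ as in its proof,
\begin{equation}\label{root}
\sqrt{d_k}\le\rho_\rr^{k/2}\sqrt{d_0}+\sqrt C\,\sum_{i=0}^{k-1}\rho_\rc^{(k-i)/2}\rho_\rr^{i/2}.
\end{equation}
In particular,
\begin{equation}\label{rate}
\EE\big[\|\cX^{(k)}-\hX\|_\rF^2\big]\le\frac2\gamma\big(\sqrt{d_0}+k\sqrt C\big)^2\max\{\rho_\rc,\rho_\rr\}^k.
\end{equation}
\end{corollary}

\begin{proof}
The infimum over $\eps>0$ of the right side of (\ref{rec}) is $\big(\sqrt{\rho_\rr d_{k-1}}+\sqrt{C\rho_\rc^k}\big)^2$. Taking square roots and iterating gives (\ref{root}). For (\ref{rate}), use $D_{f,\cY}(\cX,\hX)\ge\frac\gamma2\|\cX-\hX\|_\rF^2$, which follows from strong convexity.
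\end{proof}

Since (\ref{root}) takes the infimum over $\eps$ at each step, it is at least as strong as the bound of Theorem \ref{main} for every $\delta$.

\section{Special cases}

\subsection{Tensor least squares}
Take $f=\frac12\|\cdot\|_\rF^2$. Then $\gamma=1$, $\cX^{(k)}=\cY^{(k)}$, and $\hX=\cA^\dag*\cB\in\ran_K(\cA^\top)$. By (\ref{low}) applied to $\cA^\top$, condition (\ref{nu}) holds with $\nu=2\sigma^2$. Theorem \ref{main} then becomes \cite[Corollary 4.1]{DS}, and (\ref{root}) reads
\begin{equation}\label{ls}
\EE\big[\|\cX^{(k)}-\hX\|_\rF^2\big]^{1/2}\le\rho_\rr^{k/2}\|\cX^{(0)}-\hX\|_\rF+\alpha_\rr\sqrt{\lambda_\rr}\,\frac{\|\cA*\hX\|_\rF}{\|\cA\|_\rF}\sum_{i=0}^{k-1}\rho_\rc^{(k-i)/2}\rho_\rr^{i/2}.
\end{equation}

This bound can be attained. Let $N_1=2$ and $N_2=N_3=K=1$, and consider the inconsistent system with $\cA=(1,1)^\top$ and $\cB=(2,0)^\top$. Take $\cX^{(0)}=0$ and $\alpha_\rr,\alpha_\rc\in(0,1)$. Here $\hX=1$, $\lambda_\rr=\lambda_\rc=1$, $\rho_\rr=(1-\alpha_\rr)^2$, and $\rho_\rc=(1-\alpha_\rc)^2$. We have $\cE^{(k)}=(1-\alpha_\rc)^k(1,1)^\top$, so whichever row is drawn,
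$$1-\cX^{(k)}=(1-\alpha_\rr)(1-\cX^{(k-1)})+\alpha_\rr(1-\alpha_\rc)^k.$$
Hence (\ref{ls}) is an equality for every $k$. When $\alpha_\rr=\alpha_\rc=\alpha$, the squared error equals $(1+k\alpha)^2(1-\alpha)^{2k}$. The factor of order $k^2$ in (\ref{rate}) therefore cannot be improved in general.

\subsection{Sparse tensor recovery}
Take $f=\frac12\|\cdot\|_\rF^2+\tau\|\cdot\|_1$, where $\tau>0$ and $\|\cdot\|_1$ is the entrywise $1$-norm. Then $\gamma=1$ and $\nabla f^*$ is entrywise soft thresholding at level $\tau$. For this $f$, Sch\"opfer and Lorenz \cite{SL} proved that the minimizer subject to any consistent linear system satisfies an error bound of the form (\ref{nu}); see also \cite[Example 3.1]{SLTW}. Applied to the vectorized system $\cA*\cX=\cA*\cA^\dag*\cB$, their result supplies $\nu$. Theorem \ref{main} then becomes \cite[Corollary 4.2]{DS}, and Corollary \ref{sharp} removes the parameter $\delta$ from it.

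\section{Concluding remarks}
We have derived the convergence theorem for the RREK algorithm from one estimate for a perturbed Kaczmarz step, used twice. The nonnegativity of the quadratic bound (\ref{Q}) takes the place of the auxiliary iterate and of the comparison between two Bregman distances. Lemma \ref{step} assumes nothing about the origin of the perturbation, except that it is fixed before the slice is drawn. It can therefore be reused when $\cZ^{(k)}$ is produced by any other method for which a mean square bound like (\ref{col}) is available.

\end{document}
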